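# On the failure and repair of $C_p$ in shrinkage estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of $t$ by $C_p$ for least squares under a convex constraint $g(\beta)\le t$. The model is the normal linear model with known variance $\sigma^2$ and $p\ge2$ linearly independent predictors. We show that $C_p$ can fail completely. For most norms $g$, in the sense of Baire category, minimizing $C_p$ almost surely gives no shrinkage at all. Even among smooth norms, the worst risk of the tuned estimator is three times that of ordinary least squares as $p\to\infty$. For large $p$ and a suitable norm, no grid of values of $t$ fixed in advance avoids an excess risk of order $\sigma^2p$.

We then repair the criterion by means of a tube formula for the whole family of constraint regions. Evaluate $C_p$ on a grid along which the residual sum of squares increases in steps of $\sigma^2$. This rule is asymptotically optimal for every design and every finite convex $g$ attaining its minimum, provided that the oracle risk is of larger order than $\sigma^2(p\log^2p)^{1/3}$. For this rule, a remainder of that order is unavoidable.

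*Keywords:* AIC, degrees of freedom, discrepancy principle, Mallows' $C_p$, oracle inequality, principal curvatures, tube formula.

*Running title:* Failure and repair of $C_p$

## 1 Introduction

A shrinkage estimator comes with a tuning parameter, and formulas for the degrees of freedom are derived mainly in order to choose it. They give an unbiased estimate of the risk at each fixed value of the parameter. It is a different question whether the minimizer of this estimate is a good choice.

Consider the linear model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),\tag{1.1}$$
where $X$ has full column rank $p\ge2$ and $\sigma^2$ is known. Let $g$ be a finite convex function with minimum value zero, and let $\hat\beta(t)$ solve
$$\min_\beta\|y-X\beta\|_2^2\quad\text{subject to}\quad g(\beta)\le t.\tag{1.2}$$
For a constraint region with piecewise smooth boundary, Kato [6] expressed an unbiased estimator $\widehat{df}(t)$ of the degrees of freedom through the curvatures of the boundary. He proposed to minimize
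$$C_p(t)=\|y-X\hat\beta(t)\|_2^2+2\sigma^2\widehat{df}(t),$$
or equivalently AIC, and he left the optimality of this choice as an open problem.

Positive answers are known in special cases. Li [11] and Kneip [9] treat linear estimators, and Donoho and Johnstone [4] treat soft thresholding. Tibshirani and Rosset [17] and Cauchois et al. [2] bound the optimism caused by tuning, mainly for linear smoothers. Bellec and Zhang [1] allow a finite list of Lipschitz estimators fixed in advance. Miolane and Montanari [13] prove uniform consistency for the Lasso under a Gaussian random design, and Chen et al. [3] study the tuning of projection estimators numerically. To our knowledge, the problem (1.2) has not been settled for general $g$.

To describe our results, put
$$L(t)=\|X\hat\beta(t)-X\beta\|_2^2/\sigma^2,\qquad R=E\min_{t\ge0}L(t).$$
In these units ordinary least squares (OLS) has risk $p$, so the oracle risk $R$ is at most $p$.

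The first answer is negative, in three senses.

1. For most norms $g$, the infimum of $C_p$ is almost surely approached only at OLS. Arbitrarily near any norm there is one with an analytic, positively curved unit sphere for which this holds approximately, with high probability, on a prescribed bounded set of $\beta$ (Theorem 3.2).
2. The supremum of the risk of the tuned estimator over $g$ and $\beta$ is $3p+O(\sqrt{p\log p})$. Smooth norms reach this value (Theorem 3.3).
3. For large $p$ there is a norm for which every nonrandom set of candidates $t$ leaves an excess risk of at least $p/20$ at some $\beta$ (Theorem 3.4).

The cause is that curvature is unstable under small changes of a convex set, while the projection is stable. The solution path can cross rare points at which all curvatures are large, and $C_p$ selects these points. This differs from the nonmonotonicity of the *expected* degrees of freedom found by Kaufman and Rosset [7].

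The second answer is positive. We choose the candidates from the data, so that the residual sum of squares increases from its OLS value in steps of $\sigma^2$. At most $2p+1$ fits are needed. For every $X$, $g$ and $\beta$, the minimizer $\hat t$ of the same criterion over these candidates satisfies
$$EL(\hat t)\le R+c\big\{(pR)^{1/4}(\log p)^{1/2}+p^{1/3}(\log p)^{2/3}\big\},$$
where $c$ is an absolute constant (Theorem 3.5). The last term is sharp for this rule, including its logarithm, and we find its exact order for every finer mesh as well (Theorem 3.6).

The main tool is an exact change of variables for a projection onto a *data-dependent* constraint region. It combines the coarea formula with the tubal coordinates of Weyl [18], which were used by Kuriki and Takemura [10] and Kato [6]. It also shows that choosing $t$ by the discrepancy principle of Morozov [14] adds exactly one to Kato's formula.

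Section 2 puts the problem in canonical form. Section 3 contains the tube formula, the negative results and the oracle inequality. Section 4 gives examples, one of which proves the sharpness of the remainder. Section 5 concludes, and a lemma on oscillating curvature is proved in the Appendix.

## 2 Selection of the tuning parameter

Let $\hat\beta^\circ$ be the OLS estimator and $V=X'X$. Put $x=V^{1/2}\hat\beta^\circ/\sigma$ and $\theta=V^{1/2}\beta/\sigma$, so that
$$x=\theta+z,\qquad z\sim N_p(0,I).$$
We transport $g$ by the same linear map. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The letters $c,c'$ denote positive absolute constants that may change from line to line. The following assumption holds throughout.

**Assumption 2.1.** *The function $g:\mathbb R^p\to[0,\infty)$ is convex and vanishes somewhere.*

Let $K_t=\{g\le t\}$, let $P_t$ be the projection onto $K_t$, and put $\rho_t(x)=|x-P_tx|$. Then $L(t)=|P_tx-\theta|^2$. A *body* will mean a compact convex set $K=-K$ with nonempty interior. Its dilates $tK$ arise when $g$ is the norm $\|\cdot\|_K$.

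For $s\le t$ we have $P_sx\in K_t$, and hence
$$|P_sx-P_tx|^2\le\rho_s(x)^2-\rho_t(x)^2.\tag{2.1}$$
The function $t\mapsto\rho_t(x)$ is convex and right-continuous, hence continuous. So $P_tx$ is jointly continuous in $(t,x)$.

The map $P_t$ is 1-Lipschitz and is the gradient of a convex function. Its Jacobian $\nabla P_t$ exists almost everywhere. Wherever it exists, it is symmetric with eigenvalues in $[0,1]$.

We write $d_t(x)$ for $\widehat{df}(t)$. Thus $d_t(x)=p$ for $x\in K_t$, and $d_t(x)=\operatorname{tr}\nabla P_t(x)$ at points of differentiability outside $K_t$. At the remaining points any Borel choice in $[0,p]$ is allowed. If $\partial K_t$ is a $C^2$ hypersurface and $x\notin K_t$, Lemma 3.2 of [6] gives
$$d_t(x)=\sum_{i=1}^{p-1}\frac1{1+\rho_t(x)k_i},\tag{2.2}$$
where the $k_i$ are the principal curvatures at $P_tx$.

Minimizing $C_p$ is equivalent to minimizing
$$C(t)=\rho_t(x)^2+2d_t(x),$$
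which is Stein's unbiased risk estimate [16] plus $p$. At OLS, $C=2p$.

**Definition 2.1.** Let $\mathcal T\subset[0,\infty)$ be nonempty, possibly depending on $x$. A *$C_p$ rule on $\mathcal T$* is a measurable choice $\hat t\in\mathcal T$ with $C(\hat t)\le\inf_{\mathcal T}C+1$.

Exact minimizers are included. The tolerance covers cases in which the infimum is not attained.

## 3 Main results

### 3.1 Tube formula on the residual scale

For $r\ge0$ define
$$t_r(x)=\min\{g(v):|v-x|\le r\},\qquad f_r(x)=P_{t_r(x)}x.$$
The function $t_r$ is finite and convex, and it is positive exactly on $\Omega_r=\{\rho_0>r\}$.

For $t,r>0$ we have $\{t_r\le t\}=K_t+rB$. Taking boundaries gives
$$\{t_r=t\}=\{\rho_t=r\}=:S_{t,r}.$$
Thus $f_r(x)$ is the point of the solution path whose residual has length $\min\{r,\rho_0(x)\}$. For $r>0$ put $\nu=(x-f_r(x))/r$ and
$$A_r(x)=\nabla P_t(x)\big|_{t=t_r(x)}+1_{\Omega_r}(x)\,\nu\nu',$$
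where $t$ is held fixed in the differentiation. We set $A_0=I$.

**Lemma 3.1.** *Let $r>0$. The matrix $A_r$ is defined almost everywhere, and it is symmetric with eigenvalues in $[0,1]$. For every $a>0$ and every Borel function $H\ge0$,*
$$\int H\big(f_r(x)+a(x-f_r(x))\big)\det\big(A_r+a(I-A_r)\big)\,dx=\int H(x)\,dx.\tag{3.1}$$

*Proof.* Fix $t$ and put $\Phi_t(x)=P_tx+a(x-P_tx)$. Then $P_t\circ\Phi_t=P_t$. The map $\Phi_t$ is a bi-Lipschitz bijection of $\mathbb R^p$, whose inverse is obtained by replacing $a$ with $1/a$. It maps $S_{t,r}$ onto $S_{t,ar}$.

Suppose $P_t$ is differentiable at $x$. Then $\Phi_t$ has an invertible derivative at $x$, so $P_t=P_t\circ\Phi_t^{-1}$ is differentiable at $\Phi_t(x)$. By Rademacher's theorem and the coarea formula for $\rho_t$, the points of nondifferentiability have zero surface measure in $S_{t,r}$ for almost every $r$. Applying the maps $\Phi_t$, we see that this holds for every $r>0$.

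The hypersurface $S_{t,r}$ is of class $C^1$ with unit normal $\nu$. Since $P_t$ is constant along normal rays, $\nabla P_t\,\nu=0$. Hence $A_r$ agrees with $\nabla P_t$ on the tangent space and has eigenvalue one in the direction $\nu$. It follows that the surface Jacobian of $\Phi_t:S_{t,r}\to S_{t,ar}$ is $\det(A_r+a(I-A_r))$.

We next compare the spacing of these hypersurfaces. The function $t_r$ is the infimal convolution of $g$ with the convex indicator of $rB$. For $x\in S_{t,r}$ the infimum is attained at $P_tx$, so
$$\partial t_r(x)=\partial g(P_tx)\cap\{s\nu:s\ge0\}.$$
The right side does not change along the normal ray. It does not contain zero, because $t>0=\min t_r$. Therefore $\omega_r(x)=1/\operatorname{dist}(0,\partial t_r(x))$ satisfies
$$\omega_{ar}(\Phi_t(x))=\omega_r(x),\qquad x\in S_{t,r}.$$

By the coarea formula for $t_r$, Lebesgue measure on $\Omega_r$ equals $\omega_r\,dS\,dt$, where $dS$ is surface measure on $S_{t,r}$. In particular, $A_r$ exists almost everywhere on $\Omega_r$. The part of the left side of (3.1) over $\Omega_r$ is
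$$\int_0^\infty\!\!\int_{S_{t,r}}(H\circ\Phi_t)\det\big(A_r+a(I-A_r)\big)\,\omega_r\,dS\,dt
=\int_0^\infty\!\!\int_{S_{t,ar}}H\,\omega_{ar}\,dS\,dt=\int_{\Omega_{ar}}H\,dx.$$
Outside $\Omega_r$ we have $t_r=0$. There the ordinary change of variables by $\Phi_0$ gives the integral of $H$ over the complement of $\Omega_{ar}$. □

**Theorem 3.1.** *Let $r\ge0$ and $u=f_r(x)-\theta$. For every $\lambda<1$,*
$$E\big[\exp(\lambda z'u-\lambda^2|u|^2/2)\det(I-\lambda A_r)\big]=1.\tag{3.2}$$
*For $r>0$, an unbiased estimator of the degrees of freedom $E[z'f_r(x)]$ is*
$$\operatorname{tr}A_r=d_{t_r(x)}(x)+1_{\Omega_r}(x).$$

*Proof.* For $r=0$, (3.2) is a Gaussian integral. For $r>0$, apply (3.1) with $a=1/(1-\lambda)$ and with $H$ the density of $N_p(\theta,a^2I)$. The argument of $H$ is $\theta+a(z-\lambda u)$, and the determinant is $a^p\det(I-\lambda A_r)$. This gives (3.2).

Since $|u|\le|z|+r$, we may differentiate (3.2) at $\lambda=0$ under the expectation. This gives $Ez'u=E\operatorname{tr}A_r$. □

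*Remark 3.1.* For a fixed regular map, identities such as (3.2) are classical Gaussian changes of variables; see Ramer [15]. McCoy and Tropp [12] obtain concentration from a Steiner formula for a fixed cone. The new point here is that the convex set depends on $x$, and that this dependence has an exactly known effect for every $g$.

### 3.2 Failure of $C_p$

We perturb a smooth body by a small, rapid oscillation. Let $G$ be an even polynomial with $G(0)=0$ and $\nabla^2G\ge2\alpha I$ for some $\alpha>0$. Assume that $D=\{G\le1\}$ is not a Euclidean ball. Let $\chi:\mathbb R^p\to[0,1]$ be even and $C^\infty$, with bounded first and second derivatives.

For an integer $M\ge1$ put
$$\psi_M(s)=2\sum_{k=1}^M\Big(1-\frac k{M+1}\Big)\frac{1-\cos2\pi ks}{(2\pi k)^2}.$$
Then $\psi_M\ge0$, and $1+\psi_M''$ is the Fejér kernel. Hence $\psi_M''\ge-1$ and $\psi_M''(0)=M$. Define
$$G_{M,N}(v)=G(v)+\frac{\alpha\chi(v)}{N^2}\sum_{i=1}^p\psi_M(Nv_i),\qquad D_{M,N}=\{G_{M,N}\le1\}\subset D.$$
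For fixed $M$, uniformly in $v$,
$$\nabla^2G_{M,N}=\nabla^2G+\alpha\chi\operatorname{diag}\big(\psi_M''(Nv_i)\big)+O(1/N).\tag{3.3}$$
So for large $N$, $D_{M,N}$ is a body with a $C^\infty$ boundary of positive curvature. The boundary is analytic if $\chi\equiv1$. As $N\to\infty$ we have $D_{M,N}\to D$, and the projections onto the dilates converge uniformly on bounded sets of $(t,x)$.

**Lemma 3.2.** *The following holds for almost every $x$. Let $J\subset(0,\infty)$ be a nonempty open interval. Suppose that, for $t\in J$, the point $x/t$ is outside $D$ and its projection onto $D$ is in the interior of $\{\chi=1\}$. Then, for the dilates of $D_{M,N}$,*
$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \inf_{t\in J}d_t(x)=0.$$

*Proof.* See Appendix A.1. □

We give the bodies in $\mathbb R^p$ the Hausdorff metric. They then form a Baire space.

**Theorem 3.2.** *Let $p\ge2$.*

(a) *Let $\varepsilon>0$ and $b<\infty$. Every neighborhood of every body contains a body, with analytic boundary of positive curvature, whose dilates satisfy*
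$$P_\theta\big(\inf_{t\ge0}C(t)<\varepsilon\big)\ge1-\varepsilon\qquad\text{for all }|\theta|\le b.$$

(b) *For all bodies outside a set of first category, the dilates satisfy $\inf_{t\ge0}C(t)=0$ for almost every $x$.*

Since $|x-P_tx|^2\le C(t)$, every minimizing sequence of fits in (b) converges to OLS, whatever $\theta$ is. At $\theta=0$, OLS has risk $p$ and the oracle has risk zero.

*Proof.* (a) Every body is a limit of symmetric polytopes, and hence of sets $D$ defined by
$$G(v)=\sum_j(a_j'v)^{2k}+\alpha|v|^2.$$
After a small linear change of variables, $D$ is not a ball. Take $\chi\equiv1$, and apply Lemma 3.2 to arbitrarily short intervals $J$ ending at $\|x\|_D$. The residual is arbitrarily small on such intervals. Hence $\lim_M\limsup_N\inf_tC(t)=0$ almost everywhere.

The densities of $N_p(\theta,I)$ with $|\theta|\le b$ have an integrable envelope. By Fatou's lemma and dominated convergence, we can choose $M$, and then an arbitrarily large $N$, so that the envelope has integral at most $\varepsilon$ over $\{\inf_tC\ge\varepsilon\}$.

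(b) Let $K$ be as in (a), with $\theta=0$ and $\varepsilon<1$. The criterion is continuous on $0\le t<\|x\|_K$ and equals $2p$ afterwards. So $J(x)=\{t>0:C(t)<\varepsilon\}$ is bounded and open, and it is nonempty with probability at least $1-\varepsilon$.

Define a measure $\pi$ on pairs $(x,t)$ by restricting the law of $x$ to this event and taking $t$ uniform on $J(x)$. This measure is absolutely continuous, and $\int C\,d\pi<\varepsilon$.

As a body $K'$ tends to $K$, the projections onto $tK'$ converge locally uniformly in $(x,t)$. Their divergences are bounded by $p$, so they converge weakly* in $L^\infty(dx\,dt)$. The residuals converge and are bounded by $|x|$. Hence $\int C\,d\pi<\varepsilon$ also holds for the criterion of every $K'$ near $K$. By Markov's inequality, such a $K'$ has $\inf_tC<\sqrt\varepsilon$ outside an event of probability at most $\varepsilon+\sqrt\varepsilon$.

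By (a), this last property holds on a dense open set of bodies. Intersecting these sets along a sequence $\varepsilon\to0$ proves (b). □

The tuned estimator can also be much worse than OLS. The next theorem determines by how much.

**Theorem 3.3.** (a) *For every $g$, every $\theta$ and every $C_p$ rule on $[0,\infty)$,*
$$EL(\hat t)\le3p+c\sqrt{p\log p}.$$

(b) *For all large $p$ there are a mean $\theta$ and a body with $C^\infty$ boundary of positive curvature such that, for its dilates, every $C_p$ rule on $[0,\infty)$ satisfies*
$$EL(\hat t)\ge3p-c\sqrt{p\log p}.$$

*Proof.* (a) Comparison with OLS shows that $\hat w=x-P_{\hat t}x$ satisfies $|\hat w|^2\le2p+1$. By (2.1), $\hat w$ is within distance one of some $w_j=x-f_{\sqrt j}(x)$ with $0\le j\le2p+1$.

Apply (3.1) with $a=1+\lambda>1$ and with $H$ the density of $x$. The determinant is at least one and $|w_j|^2\le j$, so
$$E\exp(-\lambda z'w_j)\le\exp(\lambda^2j/2).$$
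Hence $E\max_j(-z'w_j)\le c\sqrt{p\log p}$. The claim follows from $L(\hat t)=|z|^2-2z'\hat w+|\hat w|^2$.

(b) Take
$$G(v)=v_1^2+(v_2-v_1)^2+\sum_{i\ge3}v_i^2,\qquad\theta=T(e_1+e_2),$$
where $T$ is large and the $e_i$ are the coordinate vectors. The ellipsoid $D$ lies in $\{v_1\le1\}$ and touches the hyperplane $v_1=1$ at $e_1+e_2$.

Write $t=T-s$, and let $v$ be the projection of $x/t$ onto $D$. As $T\to\infty$, the set $tD-\theta$ converges locally to the half-space on which the first coordinate is at most $-s$. Its curvatures are $O(1/T)$. Therefore, uniformly for bounded $z$ and $s$,
$$tv-\theta\to z-(s+z_1)_+e_1,\qquad T(v_2-1)\to s+z_2,\tag{3.4}$$
and $d_t\ge p-2$ for the dilates of $D$ when $T$ is large.

Put $b=2\sqrt{\log p}$ and $s_0=\sqrt{2p}-2b-5$. We work on the event
$$|z_1|\le b,\quad|z_2|\le b,\quad|z|^2\le2p,$$
whose complement has probability $O(p^{-2})$. Fix $T$ large. Choose $\chi$ with $\chi=0$ for $|v_2|\le1+s_0/T$ and $\chi=1$ for $|v_2|\ge1+(s_0+1)/T$. We consider the dilates of $D_{M,N}$.

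Suppose $s\le s_0-b-1$. Then $v$ is in the interior of $\{\chi=0\}$. For $s\ge-b-1$ this follows from (3.4). For smaller $s$ it holds because $v=x/t$ and $0<v_2<1$. The two bodies coincide near $v$, so $C(t)\ge2p-4$.

Suppose instead that $s_0+b+2<s<s_0+b+3$. Then $x/t\notin D$, and $v$ is in the interior of $\{\chi=1\}$. By Lemma 3.2 we can choose $M$, and then an arbitrarily large $N$, so that
$$\inf_tC(t)\le(s_0+2b+4)^2=(\sqrt{2p}-1)^2$$
outside a further event of probability $p^{-2}$.

For large $p$ the rule must therefore select $s>s_0-b-1$. It also has $s+z_1\le\rho_{\hat t}\le\sqrt{2p+1}$, so the selected $s$ is bounded and (3.4) applies. For $T$ and $N$ large enough,
$$L(\hat t)\ge\sum_{i\ge2}z_i^2+(s_0-b-1)^2-1$$
with probability $1-O(p^{-2})$. Taking expectations proves (b). □

One might try to avoid these failures by using a coarse grid. However, a grid that is coarse enough at one mean can be too coarse at another.

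**Theorem 3.4.** *For all large $p$ there is a body $K$, the product of a cube and a body with analytic boundary, with the following property. For every nonempty nonrandom $\mathcal T\subset[0,\infty)$ there is a $\theta$ such that every $C_p$ rule on $\mathcal T$ for the dilates of $K$ satisfies*
$$EL(\hat t)\ge\inf_{t\ge0}EL(t)+p/20.$$

*Proof.* Put $q=\lfloor p/8\rfloor$, and let $\tilde z$ consist of the last $p-q$ coordinates of $z$. By Theorem 3.2(a) and rescaling, there is an analytic body $\tilde K\subset\mathbb R^{p-q}$ with $0.995B\subset\tilde K\subset B$ whose criterion $\tilde C$, at mean zero, has infimum below one with probability at least $0.9$.

By continuity there is an $h>0$ such that, with probability at least $0.8$, we have $\tilde C<1$ on some closed interval of length $2h$ in $[h,\infty)$. Put $K=[-\ell,\ell]^q\times\tilde K$. Here $\ell$ is so large that
$$P(|z|\ge h\ell)\le0.01,\qquad E(|z|^2-h^2\ell^2)_+\le1.$$

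Suppose first that $\mathcal T$ meets every closed interval of length $2h$ in $[h,\infty)$. Take $\theta=0$, so that $L(0)=0$. With probability at least $0.79$ we have $\inf_{\mathcal T}C\le2q+1$, and so $\rho_{\hat t}^2\le p/4+2$. For large $p$ it follows that
$$L(\hat t)\ge(|z|-\rho_{\hat t})^2\ge p/5$$
with probability at least $0.7$. This proves the claim in the first case.

Otherwise $\mathcal T$ misses some interval $[t-h,t+h]\subset[h,\infty)$. Let the first $q$ coordinates of $\theta$ equal $t\ell$, and let the others be zero. With $Y=\min(t,|\tilde z|)^2$,
$$L(t)\le\sum_{i\le q}\min(z_i,0)^2+Y.$$
If $\hat t<t-h$, then $L(\hat t)\ge h^2\ell^2$. If $\hat t>t+h$, then $L(\hat t)\ge\sum_{i\le q}\min(z_i^2,h^2\ell^2)+0.99Y$. In both cases
$$L(\hat t)\ge\min\Big\{h^2\ell^2,\ \sum_{i\le q}z_i^2+0.99Y\Big\}.$$
Hence $EL(\hat t)-EL(t)\ge q/2-0.01p-1\ge p/20$ for large $p$. □

### 3.3 Optimality on the residual grid

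For $0<\delta\le1$ put $r_j=\sqrt{j\delta}$, and define
$$\mathcal T_\delta(x)=\{t_{r_j}(x):j=0,1,2,\dots\},\qquad\Lambda=\log(2p/\delta).$$
To find the minimum of $C$ on this grid it suffices to examine $j\le\lceil2p/\delta\rceil$.

**Theorem 3.5.** *For every $g$ satisfying Assumption 2.1, every $\theta$ and every $C_p$ rule on $\mathcal T_\delta$,*
$$EL(\hat t)\le R+c\big\{(pR)^{1/4}\Lambda^{1/2}+p^{1/3}\Lambda^{2/3}\big\}.$$
*In particular, let $\delta=1$. Then the excess risk is always at most $c'\sqrt{p\log p}$, and $EL(\hat t)/R\to1$ along any sequence of problems with $R/(p\log^2p)^{1/3}\to\infty$.*

*Proof.* The grid contains OLS, so $\rho_{\hat t}^2\le2p+1$ and $L(\hat t)\le2|z|^2+4p+2$. This settles the case $\Lambda>p$. It also shows that the complement of $\mathcal E=\{|z|^2\le4p\}$ contributes at most a constant to $EL(\hat t)$.

Put
$$u_j=f_{r_j}(x)-\theta,\quad L_j=|u_j|^2,\quad\tau_j=\operatorname{tr}A_{r_j},\quad\xi_j=z'u_j-\tau_j.$$
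The criterion $C_j$ at the $j$-th grid point satisfies
$$\big|C_j-|z|^2-L_j+2\xi_j\big|\le2.\tag{3.5}$$
Only indices $j\le16p/\delta$ will be needed, and $\hat t$ is represented by such an index.

Let $0<\lambda\le1/2$. Since $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$, Theorem 3.1 gives
$$E\exp\{\pm\lambda\xi_j-\lambda^2(L_j+\tau_j)\}\le1.$$
Therefore
$$W=\max_{j\le16p/\delta}\big(\lambda|\xi_j|-\lambda^2(L_j+\tau_j)\big)_+$$
satisfies $EW\le\log Ee^W\le c\Lambda$.

On $\mathcal E$ we have $\tau_j\le2\sqrt{pL_j}+|\xi_j|$. Substituting this into $|\xi_j|\le\lambda(L_j+\tau_j)+W/\lambda$ gives
$$|\xi_j|\le2\lambda L_j+4\lambda\sqrt{pL_j}+2W/\lambda.\tag{3.6}$$
If $\lambda\le\varepsilon\le1/16$, then (3.5) and (3.6) imply, on $\mathcal E$,
$$\big|C_j-|z|^2-L_j\big|\le8\varepsilon L_j+Z,\qquad Z=4\lambda^2p/\varepsilon+4W/\lambda+2.\tag{3.7}$$

Let $t^*$ minimize $L$. Since $L(t^*)\le|z|^2$, we have $\rho_{t^*}^2\le16p$ on $\mathcal E$. By (2.1), the fit with index $j^*=\lfloor\rho_{t^*}^2/\delta\rfloor$ is within distance one of $P_{t^*}x$. Hence $L_{j^*}\le(1+\varepsilon)L(t^*)+2/\varepsilon$.

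From $C(\hat t)\le C_{j^*}+1$ and (3.7) we obtain, on $\mathcal E$,
$$(1-8\varepsilon)L(\hat t)\le(1+8\varepsilon)L_{j^*}+2Z+1.$$
Taking expectations,
$$EL(\hat t)\le R+c\big(\varepsilon R+\lambda^2p/\varepsilon+\Lambda/\lambda\big).$$

For $\Lambda\le p$, put $U=R+(p\Lambda^2)^{1/3}\le2p$ and choose
$$\varepsilon=\tfrac1{16}(p\Lambda^2)^{1/4}U^{-3/4},\qquad\lambda=\varepsilon\sqrt{U/(2p)}.$$
Then $\lambda\le\varepsilon\le1/16$, and each of the three terms is at most $c(p\Lambda^2U)^{1/4}$. □

The remainder at $R=0$ cannot be improved, whatever the mesh.

**Theorem 3.6.** *For all $p$ larger than an absolute constant and all $0<\delta\le1$, there is a polyhedral $g$ with the following property. At $\theta=0$ we have $R=0$, while every $C_p$ rule on $\mathcal T_\delta$ satisfies*
$$EL(\hat t)\ge c\min\{p,\ p^{1/3}\Lambda^{2/3}\}.$$

*Proof.* See Section 4.2. □

*Remark 3.2.* By Theorems 3.5 and 3.6, $C_p$ on the residual grid has excess risk $o(p)$, uniformly in $g$ and $\theta$, if and only if $\log(1/\delta)=o(p)$.

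## 4 Examples

### 4.1 Lasso and its variants

Under Assumption 3.1 of [6], the null set outside $K_t$ on which Kato's formula is not asserted is a union of normal rays. The proof of Lemma 3.1 shows that $x$ almost surely avoids this set at $t=t_r(x)$. His formulas can therefore be used on the residual grid.

For the Lasso, his formula is the number of nonzero coefficients minus one. By Theorem 3.1, the number of nonzero coefficients itself is unbiased for the degrees of freedom of the solution of
$$\min_\beta\|\beta\|_1\quad\text{subject to}\quad\|X(\beta-\hat\beta^\circ)\|_2\le\sigma r,\qquad r>0.$$
In the same way, the term $-1$ disappears from his formula for the group Lasso.

Theorem 3.5 applies to both methods with no condition on $X$ beyond full rank. It also applies to the nuclear norm, and to the fused Lasso with a fixed ratio between its two bounds.

### 4.2 Polytopes close to a ball

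For a symmetric polytope $Q$ and $|x|>r>0$, let $d_r^Q(x)$ be the value of $\widehat{df}$ at the dilate of $Q$ whose distance from $x$ is $r$. For the ball, (2.2) gives the value $(p-1)(1-r/|x|)$. For nearby polytopes, this value is replaced by a binomial variable with the same mean.

**Lemma 4.1.** *Put $s=1-r/|x|$. As $Q\to B$,*
$$1\{d_r^Q(x)=k\}\to\binom{p-1}ks^k(1-s)^{p-1-k}\qquad\text{weakly* in }L^\infty(\{|x|>r\}).$$

*Proof.* Let $\Phi^Q$ and $\Phi^B$ be the maps appearing inside $H$ in (3.1), for the dilates of $Q$ and of $B$. The Jacobian of a polyhedral projection is almost everywhere an orthogonal projection. So on $\{|x|>r\}$ the two determinants are $a^{p-1-d_r^Q}$ and $(s+a(1-s))^{p-1}$.

Let $H$ be continuous with compact support in $\{|x|>ar\}$. Then $H\circ\Phi^Q\to H\circ\Phi^B$ in $L^1$. Moreover, $\Phi^B$ is a homeomorphism from $\{|x|>r\}$ onto $\{|x|>ar\}$. Hence (3.1) gives
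$$a^{p-1-d_r^Q}\to(s+a(1-s))^{p-1}\qquad\text{weakly*}.$$
Both sides are polynomials in $a$ of degree at most $p-1$. Comparing coefficients proves the lemma. □

*Proof of Theorem 3.6.* Put $\Lambda'=\min(\Lambda,p)$, $U=(p\Lambda'^2)^{1/3}$ and $s=\frac1{12}(\Lambda'/p)^{1/3}$. Since $\theta=0$, we have $x=z$. We first construct $g$ such that, with probability at least $1/3$,
$$|x|^2\le2p\quad\text{and}\quad\min_jC_j\le|x|^2-U/72.\tag{4.1}$$

Consider $x$ with $p\le|x|^2\le2p$. The probability of this event tends to $1/2$. Let $\mathcal J(x)$ be the set of $j$ for which $s_j=1-r_j/|x|$ lies in $[s,2s]$. The admissible values of $r_j^2$ form an interval of length at least $ps$. So for large $p$, $\mathcal J(x)$ has at least $e^{\Lambda/2}$ elements.

Call $j\in\mathcal J(x)$ *successful* if the value $d$ of $\widehat{df}$ at that grid point satisfies $d\le(p-1)s_j-5ps^2$. In that case
$$C_j-|x|^2=|x|^2s_j^2+2(d-|x|^2s_j)\le-2ps^2=-U/72.$$

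We use the reverse Chernoff bound of Klein and Young [8]. If $Y\sim\mathrm{Bin}(k,q)$, with $q,\eta\in(0,1/2]$ and $\eta^2kq\ge3$, then
$$P\big(Y\le(1-\eta)kq\big)\ge e^{-9\eta^2kq}.$$
Take $k=p-1$, $q=s_j$ and $\eta=5ps^2/(kq)$. Then $\eta\le6s\le1/2$, and $\eta^2kq$ lies between $12ps^3$ and $30ps^3$, where $ps^3=\Lambda'/1728$. For large $p$, a $\mathrm{Bin}(p-1,s_j)$ variable is therefore successful with probability at least $e^{-\Lambda/4}$.

We now make the grid points behave independently. Choose an integer $m>\sqrt{2p}$ so large that distinct $r_j\le\sqrt{2p}$ differ by more than $1/m$. For symmetric polytopes $Q_1,\dots,Q_{m^2}$ put
$$g(v)=\max_{1\le i\le m^2}\Big\{i\|v\|_{Q_i}-\frac{i(i-1)}{2m}\Big\}.$$
This function is polyhedral and nonnegative, and it vanishes only at zero. Hence $R=0$.

If every $Q_i$ were $B$, the $i$-th term would be strictly the largest for $(i-1)/m<|v|<i/m$. For almost every $x$, each radius $|x|-r_j$ with $j\in\mathcal J(x)$ lies in one of these open intervals. Call its index $i(j,x)$. Distinct $j$ have distinct indices. Suppose all $Q_i$ are sufficiently close to $B$. Then, outside an event of arbitrarily small probability, the constraint region at each $j\in\mathcal J(x)$ is a dilate of $Q_{i(j,x)}$.

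Up to this event, the indicator that no $j$ is successful is a product of $m^2$ bounded functions of $x$. The $i$-th factor depends on no polytope other than $Q_i$. Let $Q_1,\dots,Q_{m^2}$ tend to $B$ one after another. At each step, Lemma 4.1 replaces one factor in the Gaussian integral by the corresponding binomial probability. The iterated limit is at most
$$(1-e^{-\Lambda/4})^{e^{\Lambda/2}}\le\exp(-e^{\Lambda/4}),$$
which tends to zero as $p\to\infty$. Thus (4.1) holds with probability at least $1/3$ for a suitable choice of the polytopes.

It remains to pass from the criterion to the loss. On $\mathcal E$ we always have
$$|z|^2-C(\hat t)\le|z|^2-\rho_{\hat t}^2\le4\sqrt{pL(\hat t)}.\tag{4.2}$$
If $\Lambda>p$, then $U=p$, and (4.1) and (4.2) give $EL(\hat t)\ge cp$.

Suppose $\Lambda\le p$. For $\lambda\le1/4$, (3.5) and (3.6) give, on $\mathcal E$,
$$|z|^2-C(\hat t)\le8\lambda\sqrt{pL(\hat t)}+4W/\lambda+2.$$
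Take expectations over the event (4.1), using (4.2) instead when $\lambda>1/4$. For large $p$ and every $\lambda>0$ we obtain
$$U\le c'\big(\lambda\sqrt{p\,EL(\hat t)}+\Lambda/\lambda\big).$$
The choice $\lambda=2c'\Lambda/U$ gives $EL(\hat t)\ge cU^4/(p\Lambda^2)=cU$. □

## 5 Concluding remarks

Unbiasedness of $C_p$ and smoothness of the boundary do not justify minimizing $C_p$ over the whole solution path. On the residual grid, the same criterion satisfies an oracle inequality with no smoothness assumption.

Our negative results use specially constructed or generic constraint regions, and they do not assert that $C_p$ fails for the Lasso. The lower bounds concern $C_p$ rules and not all methods of selection. We have proved sharpness of the last term in Theorem 3.5, but not of the term involving $R$. Unknown variance and families that are not nested, such as the fused Lasso with two free bounds, are not treated here.

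## A Appendix

### A.1 Proof of Lemma 3.2

Let $P$ be the projection onto $D$. By the inverse function theorem, $P$ is analytic on the connected set $\mathbb R^p\setminus D$. The path $v(t)=P(x/t)$ has velocity
$$\dot v(t)=-t^{-1}\nabla P(w)\,w,\qquad w=x/t.$$

Fix $k\in\mathbb Z^p\setminus\{0\}$. We claim that the analytic function $w\mapsto k'\nabla P(w)w$ is not identically zero. Suppose it were. As $w$ approaches $\partial D$, the matrix $\nabla P(w)$ tends to the orthogonal projection onto the tangent space. So the tangential gradients of $|w|^2$ and $k'w$ are orthogonal on $\partial D$. Thus $|w|$ is constant along the gradient flow of $k'w$ on $\partial D$.

By strict convexity, $k'w$ has only two critical points on $\partial D$. Every trajectory, except the one resting at the minimum, therefore tends to the maximum. Hence $|w|$ is constant on $\partial D$, and $D$ is a ball. This contradicts our assumption and proves the claim.

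The zero set of a nonzero analytic function is null. So for almost every $x$, the coordinates of $\dot v(t)$ are linearly independent over $\mathbb Q$ at every rational $t\in(0,\|x\|_D)$. Fix such an $x$, a rational $t_0\in J$, and $M$.

By Kronecker's theorem, for each $\eta>0$ there is a $T$ such that the segment $\{s\dot v(t_0):0\le s\le T\}$ is $\eta$-dense in $\mathbb R^p/\mathbb Z^p$. So is every translate of this segment. Uniformly for $0\le s\le T$,
$$Nv(t_0+s/N)=Nv(t_0)+s\dot v(t_0)+O(1/N).$$
Letting $\eta$ decrease slowly with $N$, we find $t_N\to t_0$ such that $v_N=v(t_N)$ satisfies
$$\operatorname{dist}(Nv_N,\mathbb Z^p)\to0.$$

Both $\psi_M$ and $\psi_M'$ vanish on $\mathbb Z$. Therefore
$$G_{M,N}(v_N)=1+o(N^{-2}),\qquad\nabla G_{M,N}(v_N)=\nabla G(v_N)+o(N^{-1}).$$
Let $w_N$ be the point of $\partial D_{M,N}$ on the ray from zero through $v_N$. Then $|w_N-v_N|=o(N^{-2})$. By (3.3) the Hessians of $G_{M,N}$ are bounded on $D$, uniformly in $N$. So the unit normal of $D_{M,N}$ at $w_N$ differs by $o(N^{-1})$ from that of $D$ at $v_N$.

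It follows that $x/t_N$ is within $o(N^{-1})$ of the outward normal ray of $D_{M,N}$ at $w_N$. Since projections are 1-Lipschitz, the projection $\tilde v_N$ of $x/t_N$ onto $D_{M,N}$ satisfies $\tilde v_N=v_N+o(N^{-1})$.

Hence $\operatorname{dist}(N\tilde v_N,\mathbb Z^p)\to0$, and $\psi_M''(N\tilde v_{N,i})\to M$ for every $i$. For large $N$ we have $\chi=1$ near $\tilde v_N$, so (3.3) gives $\nabla^2G_{M,N}(\tilde v_N)\ge\alpha MI$. All principal curvatures at $\tilde v_N$ are then at least $\alpha M/|\nabla G_{M,N}(\tilde v_N)|$.

The Jacobian of the projection onto $tD_{M,N}$ at $x$ equals that of the projection onto $D_{M,N}$ at $x/t$. By (2.2),
$$\limsup_{N\to\infty}d_{t_N}(x)\le\frac{p-1}{1+\alpha M\operatorname{dist}(x/t_0,D)/|\nabla G(v(t_0))|}.$$
The right side tends to zero as $M\to\infty$. □

## References

[1] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

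[2] Cauchois, M., Ali, A. and Duchi, J. (2021). A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?". arXiv:2112.14353.

[3] Chen, X., Lin, Q. and Sen, B. (2020). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *J. Amer. Statist. Assoc.* **115**, 173–186.

[4] Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90**, 1200–1224.

[5] Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton. (For Rademacher's theorem and the area and coarea formulas.)

[6] Kato, K. (2009). On the degrees of freedom in shrinkage estimation. *J. Multivariate Anal.* **100**, 1338–1352. (Numbering refers to the version of October 2007.)

[7] Kaufman, S. and Rosset, S. (2014). When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. *Biometrika* **101**, 771–784.

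[8] Klein, P. and Young, N. E. (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* **44**, 1154–1172.

[9] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22**, 835–866.

[10] Kuriki, S. and Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.* **75**, 79–111.

[11] Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14**, 1101–1112.

[12] McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* **51**, 926–963.

[13] Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49**, 2313–2335.

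[14] Morozov, V. A. (1966). On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.* **7**, 414–417.

[15] Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15**, 166–187.

[16] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

[17] Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* **114**, 697–712.

[18] Weyl, H. (1939). On the volume of tubes. *Amer. J. Math.* **61**, 461–472.
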